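# The Exact Price of Uncertainty for Peak-Aware Dispatching with Look-Ahead and Submodular Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hajiesmaili, Cai, Chen and Zhu studied online dispatching for a microgrid with fast-responding generators, linear costs and one peak charge. They gave competitive ratios $2-\beta$ (deterministic) and $e/(e-1+\beta)$ (randomized), where $\beta$ compares the grid price with the generation price. They left the value of prediction as a direction for future work.

We sharpen and generalize their theorem. We allow any continuous, monotone, submodular demand tariff and arbitrary time-varying generation costs. Consider a billing cycle of $T$ slots with accurate look-ahead of $w$ slots. If local generation can always cover the demand, the optimal ratio for this class is exactly
$$
\frac{1}{1-(1-\beta)(1-1/n)^n},\qquad n=\left\lceil \frac{T}{w+1}\right\rceil .
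$$
For $\beta<1$, this is strictly below $e/(e-1+\beta)$ for every $T$ and $w$. A deterministic algorithm attains it on convex instances, which include the original problem. For the original problem, in the worst case over prices, it is tight up to one slot of look-ahead.

We also find the exact ratio for the class when capacity can bind, a case in which the earlier randomized bound needs correction. Finally, for identical generators with start-up costs and no look-ahead, we obtain the optimal deterministic ratio 3 under the same tariffs.

## 1. Introduction

A microgrid can lower its peak charge by running local generators, usually at a higher cost per unit of energy. Whether this pays off depends on the demand in the rest of the billing cycle. Zhang et al. [1] cut the demand into unit layers and treated each layer as a rent-or-buy problem. Their main result [1, Theorem 4] gives the ratios $2-\beta$ and $e/(e-1+\beta)$. Two features of the application lie outside that analysis.

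▷ **Finite cycles and forecasts.** The lower bounds in [1] use arbitrarily long cycles. An operator knows when the cycle ends and can forecast the near future. The worst-case value of this information was not determined.

▷ **General tariffs and costs.** A bill may contain several overlapping peak charges, or a charge on the average of the largest daily peaks. Generation costs may be nonconvex, and output levels may be discrete. A demand layer is then no longer a single rent-or-buy problem.

Our contributions are the following.

▷ In Sec. 2, we formulate dispatching under monotone submodular tariffs. The model contains the fast-responding problem of [1].

▷ In Secs. 3.1–3.3, we determine its optimal competitive ratio for every $T$, $w$ and $\beta<1$, both with and without binding capacity. The algorithm is randomized in general and can be made deterministic on convex instances. The main new tool is a layering of the *tariff* that couples the offline solutions of two consecutive stages.

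▷ In Sec. 3.4, we return to the model of [1]. With sufficient capacity, the optimal ratio in the worst case over prices lies below $e/(e-1+\beta)$ by $\Theta((1-\beta)(w+1)/T)$. We also show that the bound $e/(e-1+\beta)$ fails in general when capacity can bind and $0<\beta<1$.

▷ In Sec. 4, we add start-up costs for identical generators and give a deterministic 3-competitive algorithm without look-ahead. The constant 3 is already necessary when there is no peak charge [5].

## 2. Problem Formulation

The billing cycle has slots $1,\dots,T$. For vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

| Notation | Definition |
|---|---|
| $v_t\in X_t$ | Energy drawn from the grid in slot $t$ |
| $\ell_t=\min X_t$ | Least feasible draw |
| $c_t(v_t)$ | Volume charge plus generation cost |
| $F(v)$ | Demand charge for the cycle |
| $w\in\{0,\dots,T-1\}$ | Look-ahead |

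**Demand and local generation.** The input for slot $t$ is a nonempty compact set $X_t\subset[0,\infty)$ and a continuous function $c_t:X_t\to[0,\infty)$. A known constant $\beta\in[0,1)$ satisfies
$$
\min_{x\in X_t}c_t(x)\ \ge\ \beta\,c_t(\ell_t)\quad\text{for all }t. \tag{1}
$$
The choice $\beta=0$ imposes no restriction. The microgrid is *self-sufficient* if it is known that $\ell_t=0$ for all $t$. In the *capacity-limited* case, the $\ell_t$ are unrestricted.

**Tariff.** The known function $F:[0,\infty)^T\to[0,\infty)$ is continuous and nondecreasing, has $F(0)=0$, and is submodular:
$$
F(x\vee y)+F(x\wedge y)\le F(x)+F(y).
$$
For example, take $F(v)=\int_0^\infty\phi(\{t:v_t>h\})\,dh$, where $\phi$ is a monotone submodular set function with $\phi(\emptyset)=0$. This covers the peak over any set of slots, the sum of the $k$ largest draws, the sum of the $k$ largest daily peaks, and all nonnegative combinations of these.

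**Cost model.** The objective is to minimize
$$
\mathrm{Cost}(v)=F(v)+\sum_t c_t(v_t),\qquad v_t\in X_t .
$$
We write OPT for the minimum. An instance is *convex* if $F$, all $X_t$ and all $c_t$ are convex.

Problem **FS-PAED** of [1] has demand $d_t$, capacity $C$, generation price $p_g$ and grid price $p_e(t)\in[\beta p_g,p_g]$. Supplying more than the demand never helps there. It is therefore the convex case
$$
X_t=[(d_t-C)^+,d_t],\quad c_t(x)=p_e(t)x+p_g(d_t-x),\quad F(v)=p_m\max_t v_t .
$$
It satisfies (1), and it is self-sufficient when demands are known to be at most $C$.

**Online algorithms.** An algorithm knows $T$ and chooses $v_t$ after seeing the input up to slot $t+w$. It is $\gamma$-competitive if $\mathbb E[\mathrm{Cost}]\le\gamma\,\mathrm{OPT}$ on every input fixed in advance. Following [1], the *price of uncertainty* (**PoU**) of a class of instances is the infimum of the ratios achievable on the whole class.

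**Remark.** Submodularity cannot simply be dropped. Let $T=2$, $w=0$ and $F(v)=p_m\min(v_1,v_2)$ with $p_m\ge1$. Take free grid energy, $p_g=1$ and ample capacity. Demands $(1,0)$ have OPT $=0$, so a competitive algorithm must choose $v_1=1$. On demands $(1,p_m)$ it then pays at least $p_m$, while OPT $\le1$.

## 3. Fast-Responding Generator Case

Let $n=\lceil T/(w+1)\rceil$. In the self-sufficient case, set $a=1$. In the capacity-limited case, let $a\in(0,1]$ solve
$$
1-a=\beta(1-a/n)^n. \tag{2}
$$
There is exactly one root: the left side minus the right side is strictly decreasing, positive at 0 and nonpositive at 1. In both cases define
$$
\lambda=(1-a/n)^n,\qquad \rho_n=\frac1{1-(1-\beta)\lambda}.
$$
We will prove that $\mathbf{PoU}=\rho_n$. If $n=1$, the whole input is visible and $\rho_1=1$. We therefore assume $n\ge2$, so that $0<\lambda<1$.

### 3.1 Structure of the Offline Solutions

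Put $T_i=\min\{i(w+1),T\}$ for $0\le i\le n$. *Stage $i$* consists of slots $T_{i-1}+1,\dots,T_i$. All of it is visible at its first slot.

We separate out the unavoidable cost by writing
$$
M=\sum_t\min c_t,\qquad R_i(x)=\sum_{t\le T_i}\big(c_t(x_t)-\min c_t\big).
$$
Thus $\mathrm{Cost}=M+F+R_n$. Let $\mathcal X_i=X_1\times\dots\times X_{T_i}\times\{0\}^{T-T_i}$. For $s\ge0$, put
$$
J_i^s=sF+R_i,\qquad V_i(s)=\min_{\mathcal X_i}J_i^s .
$$
This is the offline problem for the first $i$ stages with the tariff scaled by $s$. Note that $V_i(0)=0$, $V_0\equiv0$ and $\mathrm{OPT}=M+V_n(1)$.

The function $J_i^s$ is submodular, so its minimizers form a compact set closed under $\vee$. Hence there is a greatest minimizer $A_i(s)$, which we call a *plan*.

We use the following envelope identity. Suppose $U(s)=\min_{\mathcal K}J_i^s$ over a fixed compact set $\mathcal K$, with minimizers $Z(s)$. For $s<s'$, the quotient $(U(s')-U(s))/(s'-s)$ lies in $[F(Z(s')),F(Z(s))]$. Therefore
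$$
U(s)=U(0)+\int_0^sF(Z(u))\,du. \tag{3}
$$

Parts (i) and (ii) below are standard lattice arguments [6].

**Lemma 1.** *Let $0\le i\le j\le n$ and $B\in\mathcal X_j$.*

*(i) $J_i^s(A_i(s)\vee B)\le J_i^s(B)$.*

*(ii) If $s\le s'$, then $A_i(s')\le A_j(s)$. Moreover, $A_i(s)$ is left-continuous in $s>0$.*

*(iii) $R_i(B)\ge\int_0^a\big[F(A_i(u)\vee B)-F(B)\big]\,du$.*

*Proof.* (i) Since $A_i(s)\wedge B\in\mathcal X_i$, we have $J_i^s(A_i(s)\wedge B)\ge J_i^s(A_i(s))$. Submodularity gives the claim.

(ii) Put $A=A_i(s')$ and $B=A_j(s)$. By (i), $J_i^{s'}(A\vee B)\le J_i^{s'}(B)$. As $F(A\vee B)\ge F(B)$, the same inequality holds with $s$ in place of $s'$. The vectors $A\vee B$ and $B$ agree after slot $T_i$, so $J_j^s(A\vee B)\le J_j^s(B)$. Since $B$ is the greatest minimizer, $A\le B$.

As $u\uparrow s$, the plans $A_i(u)$ decrease to a limit that is at least $A_i(s)$. By continuity this limit minimizes $J_i^s$, so it equals $A_i(s)$.

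(iii) Let $U(u)$ be the minimum of $J_i^u$ over $\{Z\in\mathcal X_j:Z\ge B\}$. By (i), we may choose minimizers $Z(u)\ge A_i(u)\vee B$. Using (3) and $U(0)\ge0$,
$$
aF(B)+R_i(B)\ \ge\ U(a)\ \ge\ \int_0^aF(A_i(u)\vee B)\,du. \qquad\blacksquare
$$

The next lemma takes the place of the demand layering in [1].

**Lemma 2 (tariff layering).** *For each $1\le i\le n$, there is a finite measure $\nu_i$ on $\{(\sigma,\tau):0\le\sigma\le\tau\le a\}$ such that, for all $s,s'\in(0,a]$,*
$$
F(A_{i-1}(s))=\nu_i\{\sigma\ge s\},\qquad F(A_i(s'))=\nu_i\{\tau\ge s'\},
$$
$$
F(A_{i-1}(s)\vee A_i(s'))=\nu_i\{\sigma\ge s\ \text{ or }\ \tau\ge s'\}.
$$

*Proof.* Let $\bar A_j(s)=A_j(s)$ for $0\le s\le a$, and let $\bar A_j(s)=0$ for $s>a$. Put
$$
K(s,s')=F(\bar A_{i-1}(s)\vee\bar A_i(s')).
$$
By Lemma 1(ii), $K$ is nonincreasing, and it is jointly left-continuous at positive arguments.

Take $s<u$ and $s'<u'$. The vectors $\bar A_{i-1}(s)\vee\bar A_i(u')$ and $\bar A_{i-1}(u)\vee\bar A_i(s')$ have maximum $\bar A_{i-1}(s)\vee\bar A_i(s')$. Their minimum is at least $\bar A_{i-1}(u)\vee\bar A_i(u')$. Submodularity and monotonicity give
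$$
K(s,s')+K(u,u')\le K(s,u')+K(u,s').
$$

Define $D(s,s')=K(0,0)-K(s,s')$ when $s,s'>0$, and $D=0$ elsewhere in the plane. Then $D$ is bounded and left-continuous. Its increment over every rectangle is nonnegative: use the last inequality inside the open quadrant, and the monotonicity of $K$ for rectangles that meet an axis.

Hence $D(s,s')=\nu_i\{\sigma<s,\ \tau<s'\}$ for a finite Borel measure $\nu_i$. Since $D$ is constant in each argument beyond $a$, this measure is carried by $[0,a]^2$. Its total mass is $K(0,0)$. Taking complements,
$$
K(s,s')=\nu_i\{\sigma\ge s\text{ or }\tau\ge s'\}\qquad(s,s'>0).
$$
This is the third identity, and taking one argument larger than $a$ gives the first two.

Finally, Lemma 1(ii) gives $K(s,s)=F(A_i(s))$ for $s\in(0,a]$. Thus $\nu_i\{\sigma\ge s>\tau\}=0$. A union over rational $s$ shows that $\sigma\le\tau$ almost everywhere. ∎

Together with (3), the lemma gives, for $0\le s\le a$,
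$$
V_{i-1}(s)=\int\min(\sigma,s)\,d\nu_i,\qquad V_i(s)=\int\min(\tau,s)\,d\nu_i. \tag{4}
$$

**Remark.** A point $(\sigma,\tau)$ behaves like a rent-or-buy item of price 1 whose accumulated rent rises from $\sigma$ to $\tau$ in stage $i$. We do not need one decomposition valid for all stages, because the analysis only compares consecutive ones.

### 3.2 Optimal Online Algorithms

For $s\in[0,a]$, define
$$
f_i(s)=\Big(1-\frac{a-s}{n-i}\Big)^{n-i}\quad(0\le i<n),\qquad f_n(s)=\mathbf 1[s=a].
$$
For $a=1$ and $i<n$, these are the polynomials of Feng and Niazadeh [2]. The following inequality is a form of the recursion behind them.

**Lemma 3.** *For $1\le i\le n$ and $0\le\sigma\le\tau\le a$,*
$$
f_i(\tau)-f_{i-1}(\sigma)\le(\tau-\sigma)f_i(\tau).
$$

*Proof.* We must show $(1-\tau+\sigma)f_i(\tau)\le f_{i-1}(\sigma)$. For $i<n$, put $m=n-i$. Apply the AM–GM inequality to $m$ copies of $1-(a-\tau)/m$ and one copy of $1-\tau+\sigma$. These numbers are nonnegative and have mean $1-(a-\sigma)/(m+1)$.

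For $i=n$, the left side is zero if $\tau<a$, and equality holds if $\tau=a$. ∎

In particular, $f_i(0)\le f_0(0)=\lambda$. Also $f_i(a)=1$. For $\xi\in(\lambda,1]$, define
$$
s_i=a-(n-i)\big(1-\xi^{1/(n-i)}\big)\quad(0\le i<n),\qquad s_n=a. \tag{5}
$$
Then $s_i\in(0,a]$, and for all $0\le i\le n$ and $s\in[0,a]$,
$$
s_i\le s\iff\xi\le f_i(s). \tag{6}
$$

> **Algorithm 1. SPD: Scaled-Plan Dispatching**
>
> 1. With probability $\beta\lambda\rho_n$, choose $v_t=\ell_t$ throughout the cycle.
> 2. With the remaining probability $(1-\lambda)\rho_n$, draw one number $\xi$ uniformly from $(\lambda,1]$. At the start of each stage $i$, compute the plan $B_i=A_i(s_i)$ with $s_i$ from (5). Follow $B_i$ during that stage.

Each stage requires one offline solution. For FS-PAED with integer demands and capacity, the plan is a threshold rule. Layer $k$ uses the grid in stage $i$ if the capacity constraint forces it by slot $T_i$, or if
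$$
\sum_{t\le T_i:\ d_t\ge k}(p_g-p_e(t))\ \ge\ s_i\,p_m .
$$

**Proposition 1.** *In Step 2 of SPD,* $\ \mathbb E_\xi[\mathrm{Cost}]\le M+V_n(a)/(1-\lambda)$.

*Proof.* Fix $\xi$ and put $B_0=A_0(s_0)=0$.

▷ **Demand charge.** The online schedule satisfies $v\le B_0\vee\dots\vee B_n$. Apply submodularity to $Z=B_0\vee\dots\vee B_{i-1}$ and $B_{i-1}\vee B_i$. Their minimum is at least $B_{i-1}$, so
$$
F(Z\vee B_i)-F(Z)\le F(B_{i-1}\vee B_i)-F(B_{i-1}).
$$
Summing over $i$ and using Lemma 2,
$$
F(v)\le\sum_{i=1}^n\nu_i\{\sigma<s_{i-1},\ \tau\ge s_i\}. \tag{7}
$$

▷ **Slot costs.** The slot costs in stage $i$ exceed their minima by $R_i(B_i)-R_{i-1}(B_i)$. By (4),
$$
R_i(B_i)=V_i(s_i)-s_iF(B_i)=\int\tau\,\mathbf 1[\tau<s_i]\,d\nu_i .
$$
By Lemmas 1(iii) and 2,
$$
R_{i-1}(B_i)\ge\int_0^a\nu_i\{\sigma\ge u,\ \tau<s_i\}\,du=\int\sigma\,\mathbf 1[\tau<s_i]\,d\nu_i .
$$
Combining these with (7),
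$$
\mathrm{Cost}-M\le\sum_{i=1}^n\int\Big(\mathbf 1[\sigma<s_{i-1},\,\tau\ge s_i]+(\tau-\sigma)\mathbf 1[\tau<s_i]\Big)\,d\nu_i. \tag{8}
$$

▷ **Expectation.** The measures $\nu_i$ do not depend on $\xi$. By (6) and Lemma 3,
$$
\Pr[\sigma<s_{i-1},\,\tau\ge s_i]=\Pr[f_{i-1}(\sigma)<\xi\le f_i(\tau)]\le\frac{(\tau-\sigma)f_i(\tau)}{1-\lambda},
$$
$$
\Pr[\tau<s_i]=\Pr[\xi>f_i(\tau)]\le\frac{1-f_i(\tau)}{1-\lambda}.
$$
The integrand in (8) therefore has expectation at most $(\tau-\sigma)/(1-\lambda)$. By (4), $\int(\tau-\sigma)\,d\nu_i=V_i(a)-V_{i-1}(a)$, and the sum telescopes. ∎

**Theorem 1.** *SPD is $\rho_n$-competitive for every tariff and input of Sec. 2, with $a$ chosen for the relevant capacity case. On convex instances, a deterministic algorithm has the same guarantee.*

*Proof.* By (1), $\beta\,\mathrm{Cost}(\ell)\le M+\beta F(\ell)$. Proposition 1 then gives
$$
\begin{aligned}
\mathbb E[\mathrm{Cost}]&\le\rho_n\big[\lambda M+\beta\lambda F(\ell)+(1-\lambda)M+V_n(a)\big]\\
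&=\rho_n\big[M+V_n(a)+\beta\lambda F(\ell)\big].
\end{aligned}
$$
Let $v^*$ be an optimal schedule. Then $M+V_n(a)\le\mathrm{OPT}-(1-a)F(v^*)$.

In the self-sufficient case, $a=1$ and $F(\ell)=0$. In the capacity-limited case, $\beta\lambda=1-a$ and $F(\ell)\le F(v^*)$. In both cases the last bracket is at most OPT.

For convex instances, play the mean $\bar v_t=\mathbb E[v_t]$ of SPD's decision. It depends only on the visible input and belongs to $X_t$. Jensen's inequality gives $\mathrm{Cost}(\bar v)\le\mathbb E[\mathrm{Cost}(v)]$. ∎

Without convexity, the deterministic bound of [1] still extends to the whole model.

**Proposition 2.** *Following $A_i(1)$ in each stage $i$ is $(2-\beta)$-competitive, in both capacity cases.*

*Proof.* Let $v$ be the resulting schedule and put $H=R_n(v)$. By Lemma 1(ii), $F(v)\le F(A_n(1))\le\mathrm{OPT}-M$. Truncating $A_i(1)$ after stage $i-1$ shows that stage $i$ contributes at most $V_i(1)-V_{i-1}(1)$ to $H$. Hence $H\le\mathrm{OPT}-M$.

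Lowering a coordinate of a plan to $\ell_t$ cannot raise $F$, so optimality of the plan gives $c_t(v_t)\le c_t(\ell_t)$. With (1), this yields $\beta H\le(1-\beta)M$. Adding $(1-\beta)H\le(1-\beta)(\mathrm{OPT}-M)$ gives $H\le(1-\beta)\mathrm{OPT}$. Therefore $M+F(v)+H\le(2-\beta)\mathrm{OPT}$. ∎

### 3.3 The Price of Uncertainty

**Theorem 2.** *In either capacity case, no randomized algorithm has a ratio below $\rho_n$ for the model of Sec. 2. This holds even with $F(v)=\max_tv_t$, intervals $X_t$ and affine time-varying slot costs. Consequently,*
$$
\mathbf{PoU}=\rho_n .
$$
*On convex instances, $\rho_n$ is also the optimal deterministic ratio.*

*Proof.* Put $b=\beta/(1-\beta)$, $\delta=a/n$ and $t_i=1+(i-1)(w+1)$. Note that $t_n\le T$.

A *request of size $q$* is a slot with $X_t=[0,1]$ and $c_t(x)=q(1+b-x)$. It represents unit demand with grid price $qb$ and generation price $q(1+b)$, and it satisfies (1). Unspecified slots have $X_t=\{0\}$ and zero cost.

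For $1\le j<n$, input $I_j$ has requests of size $\delta$ at $t_1,\dots,t_j$. Input $I_n$ extends $I_{n-1}$ by a final slot at $t_n$:

- In the self-sufficient case, this slot is a request of size 1, and we put $b_0=b$.
- In the capacity-limited case, it has $X_{t_n}=\{1\}$ and zero slot cost, and we put $b_0=0$.

Consider a $\gamma$-competitive algorithm and let $\kappa=(\gamma-1)(1+b)$. Up to time $t_j$, it cannot distinguish among $I_j,\dots,I_n$. So $x_j=\mathbb E[\max_{i\le j}v_{t_i}]$ has the same value on all these inputs.

▷ **Inputs $I_j$ with $j<n$.** Generating locally costs $j\delta(1+b)$. Hence
$$
x_j+\delta\sum_{i\le j}(1+b-x_i)\le\gamma\, j\delta(1+b).
$$
Put $Y_j=\kappa+\delta\sum_{i\le j}(x_i+\kappa)$, so that $Y_0=\kappa$. The inequality says $x_j+\kappa\le Y_j$. Therefore $Y_j-Y_{j-1}\le\delta Y_j$, and
$$
Y_{n-1}\le\kappa(1-\delta)^{-(n-1)}=\kappa(1-\delta)/\lambda. \tag{9}
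$$

▷ **Input $I_n$.** Put $\theta=(n-1)\delta=a-\delta>0$. The demand charge and the final slot together cost the algorithm at least $1+b_0$. Drawing 1 in every active slot costs $1+b_0+b\theta$. Since $\delta\sum_{i<n}x_i=Y_{n-1}-\kappa-\kappa\theta$, we get
$$
1+b_0+(1+b)\theta-(Y_{n-1}-\kappa-\kappa\theta)\le\gamma(1+b_0+b\theta).
$$
This rearranges to
$$
\gamma\theta\le Y_{n-1}-(\gamma-1)(b-b_0). \tag{10}
$$

In the self-sufficient case, $b_0=b$ and $1-\delta=\theta$. In the capacity-limited case, $(\gamma-1)b=\beta\kappa$, and (2) gives $1-\delta-\beta\lambda=\theta$. In both cases, (9) bounds the right side of (10) by $\kappa\theta/\lambda$.

Thus $\gamma\lambda\le\kappa=(\gamma-1)/(1-\beta)$, which means $\gamma\ge\rho_n$. Theorem 1 supplies the matching upper bounds. ∎

### 3.4 Consequences for Problem FS-PAED

The self-sufficient lower bound above changes the generation price in one slot, whereas FS-PAED keeps $p_g$ fixed. Removing this difference costs one slot of look-ahead.

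**Corollary 1.** *For self-sufficient FS-PAED, in the worst case over prices with a given $\beta<1$, the optimal deterministic and randomized ratios both lie in*
$$
\big[\rho_{\lceil T/(w+2)\rceil},\ \rho_{\lceil T/(w+1)\rceil}\big].
$$
*They are therefore smaller than $e/(e-1+\beta)$ by $\Theta((1-\beta)(w+1)/T)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, repeat the proof of Theorem 2 with $n=\lceil T/(w+2)\rceil$, assuming $n\ge2$ since $n=1$ is trivial. Replace the final slot by $n$ consecutive requests of size $\delta=1/n$. They fit, because $t_n+n-1=1+(n-1)(w+2)\le T$. All requests now have the same prices.

If $P$ is the largest draw among these final requests, their cost plus the demand charge is at least $(1+b-P)+P=1+b$. Drawing 1 in every active slot still costs $1+b+b\theta$. The rest of the proof is unchanged.

The last claim follows from $e/(e-1+\beta)=1/(1-(1-\beta)e^{-1})$ and $e^{-1}-(1-1/n)^n=\Theta(1/n)$. ∎

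As an illustration, take $T=2880$ (thirty days of 15-minute slots), $\beta=0.3$ and sufficient capacity. For both windows in the table, the two ends of the interval in Corollary 1 coincide.

| Guarantee | Deterministic | Randomized |
|---|---|---|
| Zhang et al. [1], no look-ahead | 1.700 | 1.347 |
| One day visible ($w=95$), optimal | 1.339 | 1.339 |
| One week visible ($w=671$), optimal | 1.298 | 1.298 |

**Remark.** Two statements in [1, Theorem 4] need qualification.

(i) The deterministic lower bound $2-\beta$ relies on serving a unit of demand entirely from one source. With the real variables of FS-PAED, Theorem 1 beats it even for $w=0$.

(ii) For $0<\beta<1$, the randomized upper bound requires that capacity not bind. To see this, take the capacity-limited construction of Theorem 2 with $w=0$ and $C=1$. Implement the final slot as demand 2 at the same prices as the other requests. This is an FS-PAED input, and it forces a draw of at least 1.

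The offline bound rises by only $\delta(1+2b)$, so the proof gives
$$
\gamma\big(\theta-\delta(1+2b)\big)\le\kappa\theta/\lambda .
$$
Letting $n\to\infty$, any ratio valid for all horizons and prices is at least
$$
\frac{e^{a}}{e^{a}-1+\beta},\qquad\text{where }(1-a)e^a=\beta,\quad 0<a<1 .
$$
This exceeds $e/(e-1+\beta)$. For $\beta=0.3$, it is about 1.412 rather than 1.347.

## 4. Generators with Start-Up Costs

Now suppose there are $N$ identical generators of capacity $L$, and let $w=0$. In slot $t$, we choose the draw $v_t$ and the number $y_t\in\{0,\dots,N\}$ of running generators, with $y_0=0$. The constraints are
$$
0\le v_t\le d_t\le v_t+Ly_t. \tag{11}
$$
A schedule $x=(v,y)$ incurs three costs:

- the grid bill $\Phi(v)=F(v)+\sum_tp_e(t)v_t$, with $F$ as in Sec. 2 and arbitrary prices $p_e(t)\ge0$;
- running costs $h_t(x)=g_t(d_t-v_t)+\mu y_t$, where $\mu\ge0$ and each $g_t\ge0$ is continuous and nondecreasing;
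- start-up costs $S(y_t-y_{t-1})^+$, where $S>0$.

### 4.1 An Online Algorithm Guided by Two Plans

Order schedules by $(v,y)\preceq(v',y')$ if $v\le v'$ and $y\ge y'$. In this section, $\vee$ and $\wedge$ refer to this order. Both preserve (11). Define
$$
Q_t(x)=\Phi(v)+\sum_{k\le t}\big[h_k(x)+S(y_k-y_{k-1})^+\big],
$$
$$
\hat Q_t(x)=Q_t(x)-Sy_t=\Phi(v)+\sum_{k\le t}\big[h_k(x)+S(y_{k-1}-y_k)^+\big].
$$
Both are submodular, since a convex function of $y_k-y_{k-1}$ is submodular.

Let $\mathcal S_t$ consist of the schedules that satisfy (11) up to slot $t$ and have $(v_k,y_k)=(0,N)$ for $k>t$. Let $x^t=(v^t,y^t)$ and $\hat x^t=(\hat v^t,\hat y^t)$ be the greatest minimizers of $Q_t$ and $\hat Q_t$ over $\mathcal S_t$. Both are determined at time $t$. Denote the minimum values by $W_t$ and $\hat W_t$, with $W_0=\hat W_0=0$.

Resetting slot $t$ to $(0,N)$ gives the first two inequalities below, and the third is immediate:
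$$
W_t\ge W_{t-1},\qquad \hat W_t\ge\hat W_{t-1}+h_t(\hat x^t),\qquad \hat W_T\le W_T=\mathrm{OPT}. \tag{12}
$$

By submodularity and the optimality of $\hat x^t$, we have $\hat Q_t(\hat x^t\vee x^t)\le\hat Q_t(x^t)$. The schedule $\hat x^t\vee x^t$ runs at most $y_t^t$ generators in slot $t$, so the same inequality holds for $Q_t$. Hence $\hat x^t\preceq x^t$. In particular, $y^t_t\le\hat y^t_t$ and $\hat v^t_t\le v^t_t$.

> **Algorithm 2. LPD: Lazy-Plan Dispatching**
>
> In slot $t$, draw $v_t=v^t_t$. Let $y_t$ be the point of $[y^t_t,\hat y^t_t]$ nearest to $y_{t-1}$.

The decision is feasible because $y_t\ge y^t_t$. Moving lazily between two offline solutions is an idea of Lin et al. [10]. Here, however, a later peak can change the optimal past, so the interval need not contain the final optimal decision. We compare with a different reference path.

**Theorem 3.** *LPD is 3-competitive for the model of this section. No deterministic algorithm without look-ahead achieves a smaller constant on all its instances.*

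*Proof.* We bound each of the three costs by OPT.

▷ **Grid bill.** Set $Z_T=x^T$, and $Z_t=Z_{t+1}\vee x^t$ for $t<T$. Each $Z_t$ is a feasible schedule, and $Z_{t+1}\wedge x^t\in\mathcal S_t$. Submodularity and the optimality of $x^t$ give
$$
Q_t(Z_t)\le Q_t(Z_{t+1})\le Q_{t+1}(Z_{t+1}).
$$
The online draws are at most those of $Z_1$. So the online grid bill is at most $Q_1(Z_1)\le Q_T(Z_T)=\mathrm{OPT}$.

▷ **Running costs.** Since $v_t\ge\hat v^t_t$ and $y_t\le\hat y^t_t$, the running cost in slot $t$ is at most $h_t(\hat x^t)$. By (12), these terms sum to at most OPT.

▷ **Start-up costs.** Put $z_t=(W_t-\hat W_t)/S$, so that $z_0=0$. Evaluating each objective at the other's minimizer gives $\hat W_t\le W_t-Sy^t_t$ and $W_t\le\hat W_t+S\hat y^t_t$. Thus $z_t\in[y^t_t,\hat y^t_t]$, and $y_t$ lies between $y_{t-1}$ and $z_t$. It follows that
$$
\begin{aligned}
(y_t-y_{t-1})^++(z_t-y_t)^+&=(z_t-y_{t-1})^+\\
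&\le(z_t-z_{t-1})^++(z_{t-1}-y_{t-1})^+ .
\end{aligned}
$$
Summing over $t$ bounds the start-up cost by $S\sum_t(z_t-z_{t-1})^+$. Both $W_t$ and $\hat W_t$ are nondecreasing, so $S(z_t-z_{t-1})^+\le W_t-W_{t-1}$. The total is at most OPT.

For the lower bound, take $F=0$ and linear $g_t$. In this case Lu et al. [5] prove that the best deterministic ratio, in the limit of short slots, is $\min\{3-2\alpha,1/\alpha\}$. Here $\alpha$ is the unit generation cost at full load divided by the maximum grid price. This value tends to 3 as $\alpha\to0$. ∎

## 5. Related Work

The peak-aware model is due to Zhang et al. [1]. Lee et al. [11] add untrusted advice and trade worst-case performance for better performance when the advice is accurate. Peak objectives have also been studied with storage [15] and in one-way trading [13]. Lu et al. [5] and Menati et al. [12] treat start-up costs and look-ahead without a peak charge.

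Our single-peak instances are related to ski rental and the Bahncard problem. The constant $1/(1-(1-1/n)^n)$ is the classical randomized ratio for ski rental with integer purchase price $n$ [9], and Theorem 2 adapts that lower-bound recurrence. In our upper bound, $n$ counts stages and the prices are arbitrary. Randomly scaled break-even rules appear in [7, 9]. Reserving some probability for never buying appears in [1, 8].

For submodular purchase costs on finite sets, the ratio $e/(e-1)$ is due to Wang and Wong [3] and, with submodular rents as well, to Zhang and Conitzer [4]. These results anticipate the case $\beta=0$, $n\to\infty$ of Theorem 1. The levels in Lemma 2 are analogues of the water levels of Hathcock et al. [14].

Feng and Niazadeh [2] obtain the optimal ratio $1-(1-1/n)^n$ for $n$-stage fractional matching and configuration allocation, and we borrow their polynomials. Lemma 2 is what lets us apply these polynomials to every monotone submodular tariff. To our knowledge, the resulting finite-stage bound and the exact dependence on horizon and look-ahead are new.

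## 6. Conclusion and Future Work

For fast-responding generators, we determined the price of uncertainty over monotone submodular tariffs and time-varying costs, for every horizon, look-ahead and $\beta<1$. A single peak charge is already the hardest tariff in this class. With identical generators, start-up costs and no look-ahead, such tariffs leave the optimal deterministic constant at 3.

Three questions remain open. The first is to close the one-slot gap in Corollary 1. The second is to find the optimal ratio at a prescribed value of $p_m/p_g$, which may be below our worst case over prices. The third is to determine the randomized ratio with start-up costs.
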